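# The Worst-Case Penalty of Composite Likelihood BIC With a Well-Conditioned Sensitivity Matrix

Claude

*Autonomous unpublished manuscript*

The composite likelihood BIC charges each model for its effective degrees of freedom, computed from the sensitivity matrix $H$ and the variability matrix $V$. Published consistency theorems inflate the penalty by an eigenvalue ratio that can grow linearly with the model size. We ask how large the penalty must be when the correlations in $V$ are arbitrary. Suppose that the full $P\times P$ matrix $H$ has condition number at most a constant $\chi$, and that candidate models have at most $K=P^{\eta+o(1)}$ parameters. For independent replicates, under exponential moment and regularity conditions with $(K\log P)^7=o(n)$, a penalty of $2c\log P$ per effective degree of freedom prevents overfitting once $c$ exceeds the smaller of $\{1+(\sqrt\chi-1)\sqrt\eta\}^2$ and the Kantorovich constant $(\chi+1)^2/(4\chi)$. Conversely, when $P\asymp n^\kappa$, $\eta<1/2$ and $7\eta\kappa<1$, some normal regression models overfit if $c<\max\{1,1+\eta(\chi-29)/16\}$. In this range the worst-case threshold has exact order $1+\chi\eta$, and for $\chi>29$ it equals the ordinary likelihood value 1 if and only if $\eta=0$. The main tool is a nonasymptotic inequality for Gaussian quadratic forms over principal submatrices, valid for every covariance matrix with positive diagonal.

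KEY WORDS: Effective degrees of freedom; Extended BIC; Kantorovich inequality; Matrix entropy; Variable selection.

## 1. INTRODUCTION

A composite likelihood replaces an intractable joint density by a product of low-dimensional ones (Lindsay 1988). Its sensitivity matrix $H$ and variability matrix $V$ then differ. Varin and Vidoni (2005) accordingly measured the complexity of a model $s$ by $d_s^*=\operatorname{trace}(H_s^{-1}V_s)$. Gao and Song (2010) combined this measure with the extended BIC of Chen and Chen (2008) to obtain the composite likelihood BIC (CL-BIC), whose penalty is $d_s^*(\log n+2\gamma\log P)$.

For an ordinary likelihood with $P=O(n^\kappa)$ parameters and bounded model size, overfitting is prevented when $\gamma>1-1/(2\kappa)$. Gao and Song required $\gamma>\varpi-1/(2\kappa)$, where $\varpi$ is the worst ratio of the largest to the average weight in the limiting laws of the composite likelihood ratios. Gao and Carroll (2017) allowed the model size to diverge, with a penalty per degree of freedom slightly above $6\log P$ times the same ratio. Wu, Gao, and Carroll (2023) used large deviations of quadratic forms to treat estimating equations. For a fixed pair of nested models, Ng and Joe (2014) showed that unequal weights do raise the overfitting probability of the composite likelihood AIC.

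The ratio $\varpi$ comes from adding tail probabilities over models. It depends on $V$, which reflects the very dependence that a composite likelihood leaves unmodeled, and it can be of the order of the model size. This raises a question that, to our knowledge, has not been posed: what does it cost to know nothing about the correlations in $V$?

We answer it when the full matrix $H$ has bounded condition number $\chi$. We have three goals: (1) to bound the largest ratio of a Gaussian quadratic form to its mean, uniformly over covariance matrices; (2) to deduce, under regularity conditions, a choice of $\gamma$ that involves neither $V$ nor $\varpi$; and (3) to show that the resulting dependence on the maximal model size $K$ is real. In the range covered by both bounds, the worst-case penalty per degree of freedom has order $\log P+\chi\log K$. Thus the multiplicative factor $\varpi$ is replaced by an additive term, which is negligible when $K=P^{o(1)}$.

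The proof applies the Brownian representation of entropy and stochastic localization (Lehec 2013; Eldan 2013) to two matrix functionals. One is a weighted von Neumann entropy. The other is the relative entropy of coherence of Baumgratz, Cramer, and Plenio (2014). The idea of bounding a selection effect by an entropy appears in Russo and Zou (2016).

Section 2 reduces overfitting to a maximum of quadratic forms, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. COMPOSITE LIKELIHOOD BAYESIAN INFORMATION CRITERION

### 2.1 Composite Likelihood

Let $Y_1,\dots,Y_n$ be independent and identically distributed, with any covariates included in $Y_i$. Write $\mathrm{cl}(\theta)=\sum_i\mathrm{cl}_i(\theta)$, $\theta\in\Theta\subseteq\mathbb R^P$, where $\mathrm{cl}_i$ is a weighted sum of marginal or conditional log-densities of $Y_i$. All quantities may depend on $n$. The true value $\theta_0$ has support $T$. With superscripts denoting derivatives, put

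$$H=-E\{\mathrm{cl}_1^{(2)}(\theta_0)\},\qquad V=\operatorname{var}\{\mathrm{cl}_1^{(1)}(\theta_0)\},\qquad U=n^{-1/2}\mathrm{cl}^{(1)}(\theta_0).$$

A model $s\subseteq\{1,\dots,P\}$, of size $d_s$, sets the coordinates outside $s$ to zero. Its maximum composite likelihood estimator is $\hat\theta_s$. A set used as a subscript on a vector or matrix indicates a subvector or principal submatrix.

### 2.2 The Criterion on Overfitting Models

The overfitting models form the class $S_+=\{s\supsetneq T:d_s\le K\}$. For $s\supseteq T$, the criterion of Gao and Song is

$$\text{CL-BIC}(s)=-2\,\mathrm{cl}(\hat\theta_s)+d_s^*(\log n+2\gamma\log P),\qquad d_s^*=\operatorname{trace}(H_s^{-1}V_s).$$

To remove the true parameters, define

$$A=H_{T^c}-H_{T^cT}H_T^{-1}H_{TT^c},\qquad Z=U_{T^c}-H_{T^cT}H_T^{-1}U_T,\qquad B=\operatorname{var}(Z).$$

Since $A^{-1}$ is a principal submatrix of $H^{-1}$, the eigenvalues of $A$ lie between the extreme eigenvalues of $H$. For $s=T\cup J$ with $J\subseteq T^c$, block inversion gives the first identity below, and taking expectations gives the second:

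$$U_s'H_s^{-1}U_s-U_T'H_T^{-1}U_T=Z_J'A_J^{-1}Z_J=:Q_J,\qquad d_s^*-d_T^*=\operatorname{trace}(A_J^{-1}B_J)=:\nu_J.\tag{1}$$

Overfitting is therefore governed by the norm

$$M(z)=\max_{1\le|J|\le K}\left(z_J'A_J^{-1}z_J/\nu_J\right)^{1/2}.\tag{2}$$

In this notation $\varpi=\limsup_n\max_J|J|\,\lambda_{\max}(A_J^{-1}B_J)/\nu_J$, with $T\cup J$ ranging over $S_+$.

A single ratio $Q_J/\nu_J$ can have nearly the tail of a squared standard normal variable, while there are about $P^{|J|}$ sets of each size. A union bound cannot use the fact that all the $A_J$ are parts of one matrix. The next section exploits this fact.

## 3. THE PENALTY THAT PREVENTS OVERFITTING

We begin with the Gaussian case.

**Theorem 1.** *Let $A$ be a $P\times P$ positive definite matrix with condition number at most $\chi$. Let $Z\sim N(0,B)$, where $B$ is any covariance matrix with positive diagonal, and let $1\le K\le P$. Then*

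$$E\,M(Z)\le\sqrt{2\log(\chi P)}+(\sqrt\chi-1)\sqrt{2\log K}+\pi\sqrt\chi,\tag{3}$$

$$E\,M(Z)\le\frac{\chi+1}{2\sqrt\chi}\sqrt{2\log(\chi P)}+\pi\sqrt\chi.\tag{4}$$

*Moreover, $\Pr\{M(Z)>E\,M(Z)+x\}\le e^{-x^2/2}$ for $x>0$.*

Inequality (4) covers all $2^P-1$ nonempty subsets at once. For comparison, the elementary bound

$$M(z)\le\sqrt\chi\,\max_j|z_j|/B_{jj}^{1/2}\tag{5}$$

follows by replacing $A_J$ by the extreme eigenvalues of $A$ in the numerator and denominator of (2). It gives the factor $\sqrt\chi$ in front of $\sqrt{2\log P}$ for every $K$.

To transfer Theorem 1 to composite likelihoods, we use the following conditions. The constants in them do not depend on $n$.

**Assumption 1 (A1).** The score has mean zero at $\theta_0$. The eigenvalues of the full matrix $H$ lie in $[h,\chi h]$, where $h>0$. Also, $\lambda_{\min}(V_{T\cup\{j\}})\ge c_0>0$ for all $j\notin T$.

**Assumption 2 (A2).** (a) For some $r_0>0$, the function $\mathrm{cl}_1$ is three times continuously differentiable on $\mathcal B=\{\theta:\|\theta-\theta_0\|_1\le r_0\}\subseteq\Theta$. Let $\xi$ be any first or second partial derivative of $\mathrm{cl}_1$ at $\theta_0$, or the supremum over $\mathcal B$ of the absolute value of a third partial derivative. Then $E\exp(|\xi|/C_0)\le2$. (b) Either $\Theta$ is convex and $\mathrm{cl}$ is concave, or $K^{3/2}\max_{s\in S_+\cup\{T\}}\|\hat\theta_s-\theta_0\|\to0$ in probability.

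**Assumption 3 (A3).** We have $d_T<K\le P$ and $(K\log P)^7=o(n)$. Furthermore, $\log P/\log n\to\kappa\in(0,\infty]$ and $\log K/\log P\to\eta\in[0,1]$.

No uniform upper bound is placed on the eigenvalues of $V$ or of its submatrices, so $\varpi$ may be infinite. On the other hand, Gao and Carroll (2017) bounded the eigenvalues only of the submatrices $H_s$ and $V_s$, and they needed only $K^4\log P=o(n)$. Neither set of conditions contains the other. Section 4.2 shows that a condition on the full matrix $H$ cannot be dispensed with here.

Define

$$c(\chi,\eta)=\min\left[\{1+(\sqrt\chi-1)\sqrt\eta\}^2,\ \frac{(\chi+1)^2}{4\chi}\right].$$

**Theorem 2.** *Under Assumptions 1–3, if $\gamma>c(\chi,\eta)-1/(2\kappa)$, then*

$$\Pr\Big\{\min_{s\in S_+}\text{CL-BIC}(s)>\text{CL-BIC}(T)\Big\}\to1.\tag{6}$$

Because $c(\chi,0)=1$, the ordinary likelihood tuning remains valid whenever $K=P^{o(1)}$. This includes every case with $\kappa=\infty$. Theorem 2 concerns overfitting only. For bounded $K$, Theorem 1 of Gao and Song (2010) excludes underfitting, under their conditions and with no requirement involving $\varpi$. The two results together then give selection consistency.

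The dependence on $\eta$ cannot be removed.

**Theorem 3.** *Let $\chi\ge1$, $0\le\eta<1/2$ and $0<\kappa<\infty$, with $7\eta\kappa<1$. Suppose that*

$$\gamma<\max\{1,\ 1+\eta(\chi-29)/16\}-1/(2\kappa).$$

*Then there is a sequence of multivariate normal regression models, fitted by the unweighted product of their univariate margins, that satisfies Assumptions 1–3 and for which*

$$\Pr\Big\{\min_{s\in S_+}\text{CL-BIC}(s)<\text{CL-BIC}(T)\Big\}\to1.$$

**Corollary 1.** *For $\chi,\eta,\kappa$ as in Theorem 3, let $\gamma^*$ be the infimum of the values $\gamma$ for which (6) holds in every sequence satisfying Assumptions 1–3. Then*

$$\frac{1+\chi\eta}{16}\le\gamma^*+\frac1{2\kappa}\le2(1+\chi\eta).$$

*If $\eta=0$, then $\gamma^*=1-1/(2\kappa)$. If $\eta>0$ and $\chi>29$, then $\gamma^*>1-1/(2\kappa)$.*

The corollary follows from the two theorems, since $c(\chi,\eta)\le2(1+\chi\eta)$ and $29\eta<15$.

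## 4. EXAMPLES

### 4.1 Multivariate Normal Model

Every pair of positive definite matrices $H,V$ occurs in a normal regression, up to a scalar multiple of $V$. That multiple does not affect the law of $Q_J/\nu_J$.

To see this, scale $V$ so that $\operatorname{trace}(H^{-1}V)=P$. A symmetric matrix is orthogonally similar to one with constant diagonal (Horn and Johnson 2013). We may therefore choose an orthogonal $O$ such that $\Sigma=OH^{-1/2}VH^{-1/2}O'$ is a correlation matrix. Let

$$Y_i\sim N_P(OH^{1/2}\theta,\ \Sigma).\tag{7}$$

The product of the univariate margins gives $\mathrm{cl}_i(\theta)=-\|Y_i-OH^{1/2}\theta\|^2/2$, up to a constant. Its sensitivity and variability matrices are $H$ and $V$. The score is normal, and $2\{\mathrm{cl}(\hat\theta_{T\cup J})-\mathrm{cl}(\hat\theta_T)\}=Q_J$ exactly.

For an illustration, take $T$ empty, any $H$ with eigenvalues in $[1,\chi]$, and $V=I+\mathbf 1\mathbf 1'$. When $|J|=K$, the largest eigenvalue of $H_J^{-1}V_J$ is at least $(K+1)/\chi$ and the average eigenvalue is at most 2. A tuning rule based on the eigenvalue ratio thus grows linearly in $K$. The rule in Theorem 2 stays bounded.

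### 4.2 An Equicorrelated Sensitivity Matrix

Take $T$ empty, $K=2$, $H=I+\mathbf 1\mathbf 1'$ and $V=I$. Every candidate $H_s$ has eigenvalues in $[1,3]$, but $H$ has condition number $P+1$. For a pair $J$, the eigenvalues of $H_J^{-1}V_J$ are $1$ and $1/3$, so $\nu_J=4/3$ and $\varpi=3/2$. The pair containing the largest and smallest scores satisfies

$$Q_J\ge(\max_jZ_j-\min_jZ_j)^2/2=\{4+o_p(1)\}\log P.$$

Hence CL-BIC overfits when $\gamma<3/2-1/(2\kappa)$. The threshold of Gao and Song is exact in this example. Neither bound in Theorem 1 survives if $\chi$ is computed over the candidate models only.

### 4.3 Some Practical Guidelines

The criterion is invariant under rescaling of individual parameters, so $\chi$ may be evaluated after any such rescaling. It is often controlled by the design. In a linear model with unit error variances fitted by univariate margins, uncorrelated blocks of 50 standardized covariates with within-block correlation 0.2 give $\chi=13.5$. This value does not depend on the number of blocks or on the dependence among the errors.

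Gao and Song set $\varpi$ to its lower bound 1 in their data analysis. Theorem 2 gives an asymptotic justification for that choice when $H$ is well conditioned and the models are small. The lower-order terms in (3) need not be negligible at moderate $P$.

Our theorems use the population value $d_s^*$. The proof of Theorem 2 applies unchanged to any estimator satisfying $\min_{s\in S_+}(\hat d_s^*-\hat d_T^*)/(d_s^*-d_T^*)\ge1-o_p(1)$.

## 5. CONCLUDING REMARKS

Under Assumptions 1–3, the eigenvalue ratio can be dropped from the tuning of CL-BIC. Arbitrary correlations among the scores cost nothing to first order when the model size is subpolynomial in $P$. At polynomial sizes, in the range of Theorem 3, the worst-case penalty has order $\log P+\chi\log K$.

Two matters remain open. For $\eta>0$ and $\chi>1$ we have not found the exact threshold, and we do not know whether it exceeds $1-1/(2\kappa)$ when $\chi\le29$. Also, the construction for $\chi>29$ uses response vectors of growing dimension and a matrix $V$ with unbounded largest eigenvalue. It does not show that the extra term is needed when $V$ is also well conditioned.

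## APPENDIX

### A.1 A Matrix Inequality

Let $A$ be symmetric with eigenvalues in $[1,\chi]$. For positive definite $\rho$, define

$$\Phi_A(\rho)=\operatorname{trace}(A\rho\log\rho),\qquad \Psi(\rho)=\operatorname{trace}(\rho\log\rho)-\sum_j\rho_{jj}\log\rho_{jj}.$$

Both functions extend continuously to positive semidefinite matrices. We have $\Psi\ge0$, because the diagonal of $\rho$ is majorized by its eigenvalues. Write $\Phi_A''$ and $\Psi''$ for the second derivatives at $\rho$ in a symmetric direction $X$.

**Lemma A.1.** *Let $D=\operatorname{diag}(X_{jj}/\rho_{jj})$. Then $\Phi_A''\ge0$, $\Psi''\ge0$, and*

$$\{\operatorname{trace}(\rho DAD)\}^{1/2}\le(\Phi_A'')^{1/2}+(\sqrt\chi-1)(\Psi'')^{1/2},\tag{A.1}$$

$$\{\operatorname{trace}(\rho DAD)\}^{1/2}\le\frac{\chi+1}{2\sqrt\chi}(\Phi_A'')^{1/2}.\tag{A.2}$$

*Proof.* For matrix-valued functions on $(0,\infty)$, put

$$\langle a,b\rangle=\int_0^\infty2r\operatorname{trace}\{a(r)'b(r)\}\,dr,\qquad\|a\|^2=\langle a,a\rangle,\qquad\|a\|_A^2=\langle a,Aa\rangle.$$

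With $G=G(r)=(\rho+rI)^{-1}$, let

$$a(r)=GXG^{1/2},\qquad b(r)=D\rho G^{3/2}.$$

We use the standard resolvent representation $\rho\log\rho=\int_0^\infty\{\rho/(1+r)-I+rG\}\,dr$. The second derivative of $G$ in direction $X$ is $2GXGXG$, so $\Phi_A''=\|a\|_A^2$. Since $\int_0^\infty2r\rho^2G^3\,dr=\rho$, we also have $\|b\|_A^2=\operatorname{trace}(\rho DAD)$. Both identities hold with $I$ in place of $A$.

Next, $d(rG)/dr=\rho G^2$, and $rG$ runs from $0$ to $I$. Therefore

$$\langle a,b\rangle=\int_0^\infty2r\operatorname{trace}(XGD\rho G^2)\,dr=\int_0^\infty\frac{d}{dr}\operatorname{trace}\{X(rG)D(rG)\}\,dr=\operatorname{trace}(XD).$$

By the definition of $D$, this equals $\sum_jX_{jj}^2/\rho_{jj}=\operatorname{trace}(\rho D^2)=\|b\|^2$. Consequently

$$\langle a-b,b\rangle=0,\qquad\|a-b\|^2=\|a\|^2-\sum_jX_{jj}^2/\rho_{jj}=\Psi''.$$

By convexity, $(x-\sqrt\chi)^2\le(\sqrt\chi-1)^2x$ on $[1,\chi]$, with equality at both endpoints. Hence

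$$\|b\|_A^2=\langle a,Ab\rangle+\langle b-a,(A-\sqrt\chi I)b\rangle\le\|b\|_A\{\|a\|_A+(\sqrt\chi-1)\|a-b\|\},$$

which is (A.1).

Finally, the Kantorovich inequality (Horn and Johnson 2013) gives the first step in

$$\|b\|_A\|b\|_{A^{-1}}\le\frac{\chi+1}{2\sqrt\chi}\|b\|^2=\frac{\chi+1}{2\sqrt\chi}\langle a,b\rangle\le\frac{\chi+1}{2\sqrt\chi}\|a\|_A\|b\|_{A^{-1}}.$$

This proves (A.2). ∎

### A.2 Proof of Theorem 1

Scale $A$ so that its eigenvalues lie in $[1,\chi]$. Write $Z=\Gamma g$ with $g\sim N(0,I_P)$. Let $\Gamma_j'$ be the $j$th row of $\Gamma$, and let $\sigma_j=\|\Gamma_j\|=B_{jj}^{1/2}$. Abbreviate $M(Z)$ to $M$.

Each term in (2) is the Euclidean norm of a matrix of Frobenius norm one applied to $g$. Thus $M$ is 1-Lipschitz in $g$, and the tail bound is the Gaussian concentration inequality.

Let $J=J(g)$ attain the maximum in (2), with ties broken in a fixed order. Let $v=v(g)$ equal $A_J^{-1}Z_J/Q_J^{1/2}$ on $J$ and zero elsewhere. Almost surely, $v$ has at most $K$ nonzero entries and

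$$v'Av=1,\qquad\|v\|\le1,\qquad M=v'Z/\nu_J^{1/2}.$$

*Step 1: Two entropy bounds.* Let $W$ be a standard Brownian motion with $W_1=g$. Fix $\epsilon>0$ and set

$$\varrho(g)=vv'+\epsilon I,\qquad\rho_t=E\{\varrho(g)\mid W_t\}=R(t,W_t).$$

The function $R$ is smooth for $t<1$ and solves the backward heat equation. Hence $d\rho_t=\sum_kX_{t,k}\,dW_{t,k}$, where

$$X_{t,k}=\partial_kR(t,W_t)=\frac{E\{(g_k-W_{t,k})\varrho(g)\mid W_t\}}{1-t}.\tag{A.3}$$

The eigenvalues of $\rho_t$ stay in $[\epsilon,1+\epsilon]$, and $X_{t,k}$ is bounded for $t$ away from 1. Apply Itô's formula and let $t\uparrow1$. For $\Xi\in\{\Phi_A,\Psi\}$, this gives

$$\mathcal I_\epsilon(\Xi):=\int_0^1E\sum_k\Xi''(\rho_t)[X_{t,k},X_{t,k}]\,dt=2\{E\,\Xi(\rho_1)-\Xi(\rho_0)\}.$$

As $\epsilon\downarrow0$, the right side tends to $2\{E\,\Xi(vv')-\Xi(\bar\rho)\}$, where $\bar\rho=E(vv')$.

The value $\Psi(vv')$ is $\|v\|^2$ times the entropy of the probability vector $(v_j^2/\|v\|^2)_j$. It is therefore at most $\log K$. Also $\Psi(\bar\rho)\ge0$.

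Next, $\Phi_A(vv')=\log\|v\|^2\le0$. Let $\lambda_l$ and $e_l$ be the eigenvalues and orthonormal eigenvectors of $\bar\rho$, and put $q_l=\lambda_l\,e_l'Ae_l$. Then $\sum_lq_l=1$ and $q_l\le\chi\lambda_l$, so

$$-\Phi_A(\bar\rho)=\sum_lq_l\log(1/\lambda_l)\le\sum_lq_l\log(\chi/q_l)\le\log(\chi P).$$

We conclude that

$$\lim_{\epsilon\downarrow0}\mathcal I_\epsilon(\Phi_A)\le2\log(\chi P),\qquad\lim_{\epsilon\downarrow0}\mathcal I_\epsilon(\Psi)\le2\log K.\tag{A.4}$$

*Step 2: A bound at each time.* Fix $t\in(0,1)$. Let $D_k$ be the diagonal matrix with entries $(X_{t,k})_{jj}/(\rho_t)_{jj}$. Let $u_j\in\mathbb R^P$ have $k$th entry $(D_k)_{jj}$. By (A.3),

$$\mu_j:=W_t+(1-t)u_j=\frac{E\{g\,\varrho_{jj}(g)\mid W_t\}}{E\{\varrho_{jj}(g)\mid W_t\}}.$$

Put $\Delta_j=\Gamma_j'(g-\mu_j)/\sigma_j$. A weighted mean minimizes the weighted squared error, so replacing $\mu_j$ by $W_t/t$ can only increase $E(\varrho_{jj}\Delta_j^2)$. The vector $g-W_t/t$ is independent of $g$ and has law $N\{0,t^{-1}(1-t)I\}$. It follows that

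$$E\sum_jv_j^2\Delta_j^2\le\frac{1-t}{t}\,E\operatorname{trace}\varrho(g)\le\frac{(1-t)(1+\epsilon P)}{t}.\tag{A.5}$$

Now decompose

$$M=\nu_J^{-1/2}\Big\{v'\Gamma W_t+(1-t)\sum_k(D_kv)'\Gamma_{\cdot k}+\sum_{j\in J}v_j\sigma_j\Delta_j\Big\},$$

where $\Gamma_{\cdot k}$ is the $k$th column of $\Gamma$. We treat the three terms in turn.

Since $E(W_t\mid g)=tg$, the first term has expectation $t\,EM$.

Each $D_kv$ is supported on $J$, and $\sum_k(\Gamma_{\cdot k})_J'A_J^{-1}(\Gamma_{\cdot k})_J=\nu_J$. By the Cauchy–Schwarz inequality, the second term is at most $(1-t)(\sum_kv'D_kAD_kv)^{1/2}$. Each $D_k$ is a function of $W_t$ and $vv'\preceq\varrho(g)$. The expectation of the second term is therefore at most $(1-t)\mathcal E_t^{1/2}$, where

$$\mathcal E_t=E\sum_k\operatorname{trace}(\rho_tD_kAD_k).$$

Because $\sum_{j\in J}\sigma_j^2\le\chi\nu_J$, the third term is at most $(\chi\sum_jv_j^2\Delta_j^2)^{1/2}$.

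Using (A.5), subtracting $t\,EM$ and dividing by $1-t$, we obtain

$$EM\le\mathcal E_t^{1/2}+\left\{\frac{\chi(1+\epsilon P)}{t(1-t)}\right\}^{1/2}.$$

*Step 3: Integration.* Integrate over $t\in(0,1)$. Since $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$,

$$EM\le\Big(\int_0^1\mathcal E_t\,dt\Big)^{1/2}+\pi\{\chi(1+\epsilon P)\}^{1/2}.$$

By (A.1) and Minkowski's inequality, the first term is at most $\mathcal I_\epsilon(\Phi_A)^{1/2}+(\sqrt\chi-1)\mathcal I_\epsilon(\Psi)^{1/2}$. By (A.2), it is also at most $(\chi+1)(2\sqrt\chi)^{-1}\mathcal I_\epsilon(\Phi_A)^{1/2}$. Letting $\epsilon\downarrow0$ and applying (A.4) proves (3) and (4). ∎

### A.3 Proof of Theorem 2

Write $L=\log P$. All stochastic bounds below are uniform over $s\in S_+\cup\{T\}$.

*Step 1: Quadratic expansion.* Bernstein's inequality, a union bound and (A2) give

$$\max_j|U_j|=O_p(L^{1/2}),\qquad\max_{j,k}|n^{-1}\mathrm{cl}^{(2)}_{jk}(\theta_0)+H_{jk}|=O_p\{(L/n)^{1/2}\},$$

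and $\max_{j,k,l}\sup_{\mathcal B}n^{-1}|\mathrm{cl}^{(3)}_{jkl}|=O_p(1)$. Thus, for $\theta\in\mathcal B$ supported on $s$, we have in operator norm

$$\|n^{-1}\mathrm{cl}^{(2)}_s(\theta)+H_s\|\le O_p(1)\{K(L/n)^{1/2}+K^{3/2}\|\theta-\theta_0\|\}.\tag{A.6}$$

Take any $\delta_n\to0$. With probability tending to one, every such $\theta$ with $\|\theta-\theta_0\|\le\delta_nK^{-3/2}$ satisfies

$$\mathrm{cl}(\theta)-\mathrm{cl}(\theta_0)\le n^{1/2}\|U_s\|\,\|\theta-\theta_0\|-nh\|\theta-\theta_0\|^2/4.$$

If $\delta_n$ decreases slowly enough, $\hat\theta_s$ lies in this ball with probability tending to one. In the concave case this holds because the right side is negative on the boundary. In the other case it is assumed in (A2)(b). Hence $\|\hat\theta_s-\theta_0\|=O_p\{(KL/n)^{1/2}\}$.

The maximizer $\theta_0+n^{-1/2}H_s^{-1}U_s$ of the quadratic approximation obeys the same bound. At this distance, (A.6) bounds the Taylor remainder by $O_p(K^3L^{3/2}n^{-1/2})=o_p(1)$. Therefore

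$$2\{\mathrm{cl}(\hat\theta_s)-\mathrm{cl}(\theta_0)\}=U_s'H_s^{-1}U_s+o_p(1).$$

By (1), for $s=T\cup J\in S_+$,

$$\text{CL-BIC}(s)-\text{CL-BIC}(T)\ge\nu_J\{\log n+2\gamma L-M(Z)^2\}+o_p(1).\tag{A.7}$$

Assumption (A1) gives $B_{jj}\ge c_0$, and so $\nu_J\ge c_0/(\chi h)$. It remains to show that $M(Z)^2\le\{2c(\chi,\eta)+o_p(1)\}L$.

*Step 2: Gaussian comparison.* We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov, and Kato (2013).

Write $Z=n^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are independent, centered and have covariance $B$. Let $Z^*\sim N(0,B)$. Each row of $H_{T^cT}H_T^{-1}$ has $\ell_1$ norm at most $\chi K^{1/2}$. Thus (A2) and (5) give

$$E\,M(\xi_1)^3+E\,M(Z^*)^3\le CK^{3/2}L^3.$$

Fix $\delta\in(0,1)$. Taking a $\delta$-net of the unit sphere for each $J$ yields a finite set $\mathcal N$ of vectors with $1\le\log|\mathcal N|\le C_\delta KL$ and

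$$(1-\delta)M(z)\le\max_{a\in\mathcal N}a'z\le M(z)\quad\text{for all }z.$$

Put $b=\delta L^{1/2}$, $\beta=b^{-1}\log|\mathcal N|$ and $\Lambda(z)=\beta^{-1}\log\sum_{a\in\mathcal N}e^{\beta a'z}$. Then $(1-\delta)M\le\Lambda\le M+b$. For $k=1,2,3$, the $k$th derivative of $\Lambda$ in direction $y$ is bounded by $C\beta^{k-1}M(y)^k$.

Let $\varphi$ be a smooth nondecreasing function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. The third derivative of $\varphi\{(\Lambda-x)/b\}$ in direction $y$ is bounded by

$$C\beta^2b^{-1}M(y)^3\le C_\delta K^2L^{1/2}M(y)^3.$$

Replace the $\xi_i$ one at a time by independent copies of $Z^*$. The first two moments match, so for every $x$,

$$\Pr\{(1-\delta)M(Z)>x+2b\}\le\Pr\{M(Z^*)>x\}+C_\delta(KL)^{7/2}n^{-1/2}.$$

Take $x=\{2c(\chi,\eta)L\}^{1/2}+b$. The right side tends to zero by Theorem 1 and (A3). Since $\delta$ is arbitrary, the required bound on $M(Z)$ follows.

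Finally, $(\log n+2\gamma L)/(2L)\to\gamma+1/(2\kappa)>c(\chi,\eta)$. Hence (A.7) proves (6). ∎

### A.4 Proof of Theorem 3

Take $P=\lfloor n^\kappa\rfloor$ and $K=\max(2,\lfloor P^\eta\rfloor)$, so that (A3) holds. Write $L=\log P$. We specify $H$ and $V$ and use the model (7). It suffices to find, with probability tending to one, an admissible $J$ with $Q_J/\nu_J>\log n+2\gamma L$.

If $\gamma+1/(2\kappa)<1$, take $H=V=I$ and $d_T=1$, and use $\max_jZ_j^2=\{2+o_p(1)\}L$. We may therefore assume that $\eta>0$ and $\chi>29$.

The construction uses the equality case of the discrete uncertainty principle (Donoho and Stark 1989): the Fourier transform of the indicator of a subgroup is supported on its annihilator. This allows a model to tie together many large scores at no cost in the conditioning of $H$.

*Step 1: One block.* Fix an integer $m\ge2$. Let $N=2^k$ be the largest power of two with $2mN\le K$, so that $\log N\sim\eta L$. Let $F$ be the orthogonal matrix with entries $F_{\omega a}=N^{-1/2}(-1)^{\omega\cdot a}$, for $\omega,a\in\{0,1\}^k$.

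A block has $1+mN^2$ coordinates. A vector $u$ on the block consists of

- a scalar $x$;
- vectors $y_{ia}\in\mathbb R^N$, for $1\le i\le m$ and $a\ne0$;
- vectors $\phi_i\in\mathbb R^N$ indexed by $\omega$, for $1\le i\le m$.

Let $e_{ia}$ be the unit vector equal to $N^{-1/2}$ on the coordinates of $y_{ia}$ and zero elsewhere, and put $f=\sum_{i,a}e_{ia}$. Define $p_i\in\mathbb R^N$ by $p_i(0)=x/\sqrt m$ and $p_i(a)=e_{ia}'u$ for $a\neq0$. Set

$$u'H_0u=\|u\|^2+(\chi-1)q(u),\qquad q(u)=\tfrac12\sum_i\|\phi_i-Fp_i\|^2,$$

$$V_0=\alpha ff'+\sum_{i,a}e_{ia}e_{ia}'+(2mN)^{-1}I,$$

where $\alpha>0$ is chosen below. Since $0\le q(u)\le\|u\|^2$, the eigenvalues of $H_0$ lie in $[1,\chi]$.

Given nonzero $a_1,\dots,a_m$, let $J$ consist of $x$, the coordinates of each $y_{ia_i}$, and the coordinates $\phi_i(\omega)$ with $\omega\cdot a_i$ even. Then $|J|=1+3mN/2$, and $|J|+1\le2mN\le K$ for large $n$. Write $H_J$, $f_J$ and $e_i$ for the restrictions of $H_0$, $f$ and $e_{ia_i}$ to $J$.

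For $u$ supported on $J$, put $y_i=e_{ia_i}'u$ and let $\bar y$ be the average of the $y_i$. At the $N/2$ values of $\omega$ with $\omega\cdot a_i$ odd, we have $\phi_i(\omega)=0$ and $(Fp_i)(\omega)=N^{-1/2}(x/\sqrt m-y_i)$. Therefore

$$u'H_0u\ge\sum_iy_i^2+\frac{\chi-1}{4}\sum_i(y_i-\bar y)^2.$$

The quadratic form on the right has one eigenvalue equal to 1 and $m-1$ eigenvalues equal to $(\chi+3)/4$. The identity $w'H_J^{-1}w=\max_u(2w'u-u'H_Ju)$ then gives $\sum_ie_i'H_J^{-1}e_i\le1+4m/(\chi+3)$. With $\tau=f_J'H_J^{-1}f_J$, we obtain

$$\operatorname{trace}\{H_J^{-1}(V_0)_J\}\le\alpha\tau+\mu,\qquad\mu=2+\frac{4m}{\chi+3}.\tag{A.8}$$

Consider the vector with $x=\sqrt m$, $y_{ia_i}=N^{-1/2}\mathbf 1$, all other $y_{ia}$ zero, and $\phi_i=Fp_i$. It is supported on $J$ and has $q(u)=0$, $\|u\|^2=4m$ and $f'u=m$. Hence $\tau\ge m/4$. Also $\tau\le m$, because $H_J\succeq I$.

All entries of $F$ in columns $0,a_i$ and in the retained rows equal $N^{-1/2}$. Up to relabeling, $H_J$ is thus the same for every choice of the $a_i$, and it is symmetric in the indices $i$. It follows that $\tau$ does not depend on the $a_i$, and that $e_i'H_J^{-1}f_J=\tau/m$. We now choose

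$$\alpha=\frac{\mu^2(1-2\eta)}{\eta\tau^2},$$

which is bounded in $n$.

*Step 2: The full model.* Use $n_b=\lfloor(P-1)/(1+mN^2)\rfloor$ diagonal blocks, each with sensitivity $H_0$ and variability $NV_0$. Then $\log n_b\sim(1-2\eta)L$. On the remaining coordinates take $H=V=I$, and let $T$ be one of them.

The diagonal of $V$ is bounded, and its eigenvalues are at least $1/(2m)$. The rescaling in Section 4.1 is thus by a factor bounded away from zero and infinity. The model (7) has normal scores, a constant Hessian and a concave $\mathrm{cl}$, so (A1) and (A2) hold.

*Step 3: The overfitting model.* Up to a scalar that cancels in $Q_J/\nu_J$, the score on each block is

$$Z=\sqrt\alpha\,g_0f+\sum_{i,a}g_{ia}e_{ia}+(2mN)^{-1/2}\zeta.$$

Here $g_0$, the $g_{ia}$ and the entries of $\zeta$ are independent standard normal variables, independent across blocks. Choose the block with the largest $g_0$. Within it, let $a_i$ maximize $g_{ia}$. Then

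$$g_0=\{2(1-2\eta)L\}^{1/2}\{1+o_p(1)\},\qquad g_{ia_i}=(2\eta L)^{1/2}\{1+o_p(1)\},$$

and $\zeta$ is independent of these choices. By the Cauchy–Schwarz inequality,

$$Q_J^{1/2}\ge\tau^{-1/2}f_J'H_J^{-1}Z_J=(\alpha\tau)^{1/2}g_0+\frac{\tau^{1/2}}{m}\sum_ig_{ia_i}+o_p(1).$$

Combining this with (A.8) and the choice of $\alpha$ gives

$$\frac{Q_J}{2L\,\nu_J}\ge\frac{[\{\alpha\tau(1-2\eta)\}^{1/2}+(\tau\eta)^{1/2}]^2}{\alpha\tau+\mu}+o_p(1)=1-2\eta+\frac{\eta\tau}{\mu}+o_p(1).$$

Finally, $\tau/\mu\ge m/(4\mu)$, and $m/(4\mu)\to(\chi+3)/16$ as $m\to\infty$. For a large fixed $m$, the quantity $1-2\eta+\eta m/(4\mu)$ is arbitrarily close to $1+\eta(\chi-29)/16$, and so exceeds $\gamma+1/(2\kappa)$. Therefore $\text{CL-BIC}(T\cup J)<\text{CL-BIC}(T)$ with probability tending to one. ∎
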